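# Instance-Optimal Regret in Robust Decision Making: Decoupling Corruption from the Graves–Lai Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much robustness to corruption is compatible with exact instance optimality. In structured bandits and reinforcement learning, the best asymptotic regret on an instance $M$ is $c^\star(M)\ln T$, where $c^\star$ is the Graves–Lai constant. Existing guarantees for structured problems give up this constant once an adversary has an unknown corruption budget $C$. We show that, for every function $\varphi$ with $\varphi(C)/C\to\infty$, an algorithm that knows neither $C$ nor $T$ has regret at most
$$c^\star(M)\ln T+\varphi(C)+o(\ln T).$$
This holds for Gaussian linear bandits with a unique optimal arm. It also holds at the regular instances of every compact model class, including tabular Markov decision processes with corrupted rewards and transitions. The condition on $\varphi$ is sharp: a linear penalty is impossible, already in a linear bandit with three arms. For finite classes, relaxing the constant to $c^\star+\varepsilon$ allows a penalty of $e^{O(1/\varepsilon)}$ per unit of corruption, and $e^{\Omega(1/\varepsilon)}$ is necessary in general.

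## 1 Introduction

*Interactive decision making* covers multi-armed, linear and other structured bandits, as well as episodic reinforcement learning. In each of $T$ rounds, a learner chooses a decision $a_t$ and receives an observation from an unknown model $M$, which lies in a known class. If $\Delta_M(a)$ denotes the suboptimality of $a$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_M(a_t).$$

Graves and Lai (1997) identified a constant $c^\star(M)$ such that every consistent algorithm has regret at least $(c^\star(M)-o(1))\ln T$. This constant is the cost of the cheapest experiment that rules out all competing explanations of the data. It can be far smaller than bounds based on the minimum gap. Algorithms that attain it are called *instance-optimal*. They are known for linear bandits (Lattimore and Szepesvári, 2017) and for broad model classes (Combes et al., 2017; Dong and Ma, 2023; Wagenmaker and Foster, 2023).

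We study the *robust* version of the problem, in which an adversary alters observations subject to a budget $C$ that the learner does not know (Lykouris et al., 2018). The two goals pull in opposite directions. An instance-optimal learner collects barely enough evidence to justify its choice, whereas a robust learner must keep re-examining that evidence.

For linear bandits, Lee et al. (2021) obtain high-probability regret of order $c^\star\log^2T+C$. Zhao and Tan (2026) recently obtained an $O(c^\star\log T)$-type stochastic bound together with an adversarial guarantee, and further bounds under corruption. For corrupted Markov decision processes (MDPs), Wei et al. (2022) give gap-dependent bounds that are additive in $C$ up to logarithmic factors. To our knowledge, no result for these structured problems retains the constant $c^\star$ itself. We settle the following question:

> *Which additive corruption penalties are compatible with the exact Graves–Lai regret when the corruption is unknown?*

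### 1.1 Our Results and Techniques

Some penalty of order $C$ is unavoidable, because the adversary can impersonate a model with another optimal decision for $C$ rounds. We prove that anything larger suffices and that order $C$ does not.

1. **Every superlinear penalty is attainable** (Theorem 5.2). For example, one can take $\varphi(C)=C\log^*C$. For compact classes, the theorem needs no densities and no continuity of the optimal exploration plan.
2. **No linear penalty is attainable** (Corollary 6.2), even for a linear bandit in the plane.
3. **Near-optimality has an exponential price.** For finite classes, we obtain regret $(c^\star+\varepsilon)\ln T+e^{O(1/\varepsilon)}(C+1)$ (Theorem 4.2). The order of the exponent is optimal (Corollary 6.2).

Both upper bounds come from one meta-algorithm. It commits to a decision and hides the steps of a Graves–Lai experiment in random rounds. It keeps one evidence counter for each family of competing models, and the smallest counter determines how rarely it experiments.

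Two potentials control the regret. If the decision is wrong, the exponential of one counter contracts in expectation, and the adversary can sustain it only by corrupting in proportion to the elapsed time. If the decision is right, a smoothed minimum of the counters grows at almost the Graves–Lai rate.

Robustness requires discarding evidence whenever one counter exceeds the smallest by more than some $\beta$. This wastes an $O(1/\beta)$ fraction of the exploration and limits the damage per unit of corruption to $e^{O(\beta)}$. Our lower bound shows that this exchange is inherent.

### 1.2 Relation to Robust Pricing

The commitment mechanism builds on Kalupahana et al. (2026), who decouple corruption from the horizon in dynamic pricing. Their seller checks a candidate price interval with probability inversely proportional to a counter, and lowers the counter when that check fails. A large counter means either that the candidate is right or that the adversary has already paid for the delay. Their regret is $O(C+\log^2T)$ for unknown $C$.

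In pricing, one honest check exposes a wrong candidate. Here checks are noisy, a decision can be wrong in infinitely many ways, and no constant factor in exploration can be spared. We therefore update the counters by likelihood ratios and couple several of them through the cap $\beta$.

## 2 Preliminaries

Let $\mathcal A$ be a set of $K\ge2$ decisions and $\mathcal O$ a Polish observation space. A *model* $M$ assigns a law $M(a)$ on $\mathcal O$ to each decision. The learner knows a class $\mathcal M$ containing the true model, and the mean rewards $\mu_M(a)$ of each $M\in\mathcal M$. We write $\Delta_M(a)=\max_{a'}\mu_M(a')-\mu_M(a)$.

Models carry the topology of weak convergence of each $M(a)$, and $\mu_M(a)$ is assumed continuous on $\mathcal M$. We exclude the trivial case in which one decision is optimal in every model.

Suppose that $M$ has a unique optimal decision $\pi$, and let $\mathrm{Alt}(\pi)=\{M'\in\mathcal M:\Delta_{M'}(\pi)>0\}$. The *Graves–Lai constant* $c^\star(M)$ is the infimum of $\sum_{a\ne\pi}\eta_a\Delta_M(a)$ over all $\eta\ge0$ such that
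$$\sum_{a\ne\pi}\eta_a\,\mathrm{KL}(M(a)\,\|\,M'(a))\ge1\quad\text{for all }M'\in\mathrm{Alt}(\pi)\text{ with }M'(\pi)=M(\pi).\tag{1}$$
An algorithm whose uncorrupted regret is $T^{o(1)}$ on every model satisfies $\liminf R_T/\ln T\ge c^\star(M)$ (Graves and Lai, 1997; Combes et al., 2017).

Let $\bar c(M)$ be the value of the same program with $\mathrm{Alt}(\pi)$ replaced by its closure in $\mathcal M$. We call $M$ *regular* if its optimal decision is unique and $\bar c(M)=c^\star(M)$. Lemma 5.3 verifies regularity in the standard examples.

In the *Gaussian linear class*, $\mathcal A$ spans $\mathbb R^d$, the parameter $\theta$ ranges over $\mathbb R^d$, and decision $a$ yields an observed reward with law $\mathcal N(\langle a,\theta\rangle,1)$.

### 2.1 Robust Decision Making

In round $t$, an adversary who knows $M$, the algorithm and the entire past chooses an arbitrary model $M_t$, possibly outside $\mathcal M$. The learner then draws $a_t$ using fresh randomness and observes a sample from $M_t(a_t)$. The budget constraint is
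$$\sum_t c_t\le C\quad\text{almost surely},\qquad c_t:=\max_a\mathrm{TV}(M_t(a),M(a)).$$
This includes $C$ arbitrarily corrupted rounds, as well as shifts of Gaussian means with total size $C$. Regret is always measured in the true model $M$.

## 3 Meta Algorithm

The algorithm chooses among *certificates*. Each one specifies a decision and an experiment that can confirm it.

**Definition 3.1.** A certificate consists of:

- a decision $\pi$;
- a *plan* $a_1,\dots,a_r$, whose first $K$ entries list $\mathcal A$ in a fixed order;
- a number $\beta\ge1$ and measurable *scores* $Z_1,\dots,Z_m:\mathcal O^r\to[-\beta,\beta]$;
- $p$ *probes* $(a,f)$, with $f:\mathcal O\to[-1,1]$ measurable, which define the *region* $U=\{M\in\mathcal M:\mathbb E_{M(a)}f>0\text{ for every probe}\}$;
- a *rate* $\gamma>0$.

With expectations taken over independent observations $o_i\sim M(a_i)$, let
$$\mathrm{cost}_M=\sum_{i=1}^r\Delta_M(a_i),\qquad \mathrm{gain}_M=\min_j\mathbb E_MZ_j-\frac1{2\beta}\sum_j\mathrm{Var}_M(Z_j).$$
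We require two properties.

- **Soundness.** If $M\in\mathrm{Alt}(\pi)$, then $\mathbb E_Me^{Z_j}\le1/2$ for some $j$.
- **Efficiency.** If $M\in U$, then $\pi$ is its unique optimal decision and $\mathrm{cost}_M\le\gamma\,\mathrm{gain}_M$.

The *size* of the certificate is $\max\{r,p,e^\beta\}$.

The algorithm receives a finite or countable list of certificates and a nondecreasing sequence $(G_h)_{h\ge0}$, where $G_0$ is at least the size of the first certificate. Let $\mathcal L_h$ contain the certificates whose position in the list and whose size are both at most $G_h$.

Play is divided into phases. Phase $h$ consists of $2^h$ calls to Commit, which we call *audits*. The first $K$ recorded observations of each audit give one sample of each decision. A certificate in $\mathcal L_h$ is *admitted* in phase $h\ge1$ if each of its probes has empirical mean at least $1/G_h$ on the $2^{h-1}$ such samples from phase $h-1$.

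**Algorithm 1: Meta-algorithm**

```
u ← 0
for h = 0, 1, 2, ...:
    κ ← an admitted certificate of smallest rate
        (the first certificate if h = 0 or none is admitted)
    if the decision of κ differs from that of the previous phase: u ← 0
    x ← (u, ..., u), with one counter for each score of κ
    repeat 2^h times: x ← Commit(κ, x)
    u ← min_j x_j
```

**Algorithm 2: Commit(κ, x)**

```
q ← exp(−min_j x_j);  i ← 1
while i ≤ r:                                (one round per iteration)
    with probability q: play a_i, record the observation o_i, i ← i + 1
    otherwise: play π and discard the observation
y_j ← max{0, x_j + Z_j(o_1, ..., o_r)} for all j
x_j ← min{y_j, β + min_l y_l} for all j
return x
```

We call $u=\min_jx_j$ the *trust*. At all times $0\le u\le x_j\le u+\beta$, and one audit raises the trust by at most $\beta$. The algorithm uses neither $C$ nor $T$.

### 3.1 Regret Decomposition and Potential Arguments

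Fix a horizon $T$ and a true model $M$ lying in the region of a listed certificate $\kappa^\circ$ with rate $\gamma$. Let $h^\circ\ge1$ be a phase such that $\kappa^\circ\in\mathcal L_{h^\circ}$ and every probe of $\kappa^\circ$ has mean at least $2/G_{h^\circ}$ under $M$. Set
$$D=\max_a\Delta_M(a)>0,\qquad G=G_{\lfloor\log_2T\rfloor},\qquad b=\ln G.$$

For the analysis, we let the algorithm continue after round $T$ without corruption. Audits are numbered $1,2,\dots$, so audit $n$ belongs to phase $\lfloor\log_2n\rfloor$. In particular, the first $T$ audits use certificates of size at most $G$. Let $\mathcal F_n$ be the history at the start of audit $n$, and let $C_n$ be the corruption spent during it.

The first lemma says that rare experiments are expensive to corrupt.

**Lemma 3.2.** *Given $\mathcal F_n$, the law of the recorded observations of audit $n$ is within total variation distance $q\,\mathbb E[C_n\mid\mathcal F_n]$ of $\bigotimes_iM(a_i)$.*

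A phase and its audits are *good* if the selected certificate has $M$ in its region and has rate at most $\gamma$. Otherwise they are *bad*. Let $B$ be the number of audits in bad phases $h\le\log_2T$.

**Lemma 3.3.** $\mathbb EB\le2^{h^\circ}+16GC+64G^4$.

An audit is *wrong* if its decision $\pi$ is suboptimal in $M$. Wrong audits are bad, but counting them is not enough, because a single one can be very long. The first potential bounds their duration.

**Lemma 3.4.** *The expected total length of the wrong audits $n\le T$ is at most $4G\,\mathbb EB+2G^3C$.*

The second potential bounds the cost of experimenting. Let $N$ be the number of audits started in the first $T$ rounds, and let $X$ be the expected sum of $\mathrm{cost}_M$ over these audits.

**Lemma 3.5.** *It holds that*
$$X\le\gamma\ln T+\gamma b\Big(3+4\,\mathbb EB+2C+\sqrt{X/D}\Big)+DG\,\mathbb EB.$$

Together, the lemmas give the following decomposition.

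**Theorem 3.6.** *There is an absolute constant $A_0$ such that, for every $\varepsilon\in(0,1]$ and every adversary with budget $C$, Algorithm 1 satisfies*
$$R_T\le(1+\varepsilon)\gamma\ln T+A_0\Big(D+\frac{\gamma^2}{D}\Big)G^5\Big(C+2^{h^\circ}+\frac1\varepsilon\Big).$$

The leading term depends only on the rate of one certificate that fits $M$. It remains to construct certificates whose rates approach the Graves–Lai constant.

## 4 Warm-Up: The Finite Class Case

All our certificates come from clipping statistics that behave like log-likelihood ratios.

**Lemma 4.1.** *Fix $M$, $\pi$, a plan and $L\ge1$. Let $\ell_1,\dots,\ell_m$ be statistics with $\mathbb E_M\ell_j\ge L$ and $\mathrm{Var}_M(\ell_j)\le vL$. Suppose that each $M'\in\mathrm{Alt}(\pi)$ satisfies $\mathbb E_{M'}e^{\ell_j}\le1$ for some $j$. Then the scores*
$$Z_j=\max\{-2,\min\{\ell_j-2,\,2L\}\},\qquad\beta=2L,$$
*are sound, and $\mathrm{gain}_M\ge L-2-(m+1)v/4$.*

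Thus an audit that collects $L$ units of information loses only a constant amount. A rate of $c^\star+\varepsilon$ needs $L=O(1/\varepsilon)$, which gives a certificate of size $e^{O(1/\varepsilon)}$.

**Theorem 4.2.** *Let $\mathcal M$ be finite. Suppose that, for all $M,M',a$, the laws $M(a)$ and $M'(a)$ are equivalent and their log-likelihood ratio has finite variance under $M(a)$. For each $\varepsilon\in(0,1]$, there is an instantiation of Algorithm 1 such that*
$$R_T\le(c^\star(M)+\varepsilon)\ln T+e^{O(1/\varepsilon)}(C+1)$$
*for all $T$, all $C$ and all $M$ with a unique optimal decision. The implicit constant depends only on $\mathcal M$.*

## 5 Handling Infinite Classes

An infinite class cannot have one counter for each competing model. However, a single score can rule out a whole neighborhood of models, and compactness reduces these neighborhoods to finitely many. In a linear bandit, a single score rules out an entire half-space.

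**Lemma 5.1.** *Let $\mathcal M$ be compact or Gaussian linear. If $M$ has a unique optimal decision and $\gamma>\bar c(M)$, there is a certificate of rate $\gamma$ whose region is an open neighborhood of $M$.*

We list countably many such certificates and let $G_h$ grow slowly enough for the desired penalty. This gives the main result.

**Theorem 5.2.** *Let $\mathcal M$ be compact or Gaussian linear, and let $\varphi:[0,\infty)\to[0,\infty)$ satisfy $\varphi(C)/C\to\infty$. There is an instantiation of Algorithm 1 such that, for every $M$ with a unique optimal decision,*
$$R_T\le\bar c(M)\ln T+\varphi(C)+o(\ln T).$$
*The last term depends on neither $C$ nor the adversary. At every regular $M$, the leading constant is $c^\star(M)$.*

For episodic reinforcement learning, fix a horizon, finite state sets, an initial distribution and a finite set of at least two actions. Each triple of layer, state and action has an arbitrary joint law for a reward in $[0,1]$ and the next state. Decisions are deterministic Markov policies and observations are trajectories, so the adversary can corrupt both rewards and transitions.

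**Lemma 5.3.** *A model with a unique optimal decision is regular in each of the following cases:*

1. *the class is finite;*
2. *the class is Gaussian linear;*
3. *the class is that of all tabular MDPs above, which is compact, and the model's mean one-step rewards are below $1$.*

*Linear bandits with arbitrary reward laws on $[-1,1]$ also form a compact class. In that class, $\bar c$ is at most the constant $c^\star$ of the Gaussian instance with the same means.*

## 6 Ruling Out a Linear Penalty

Consider the Gaussian linear bandit with $\mathcal A=\{e_1,e_2,-e_2\}\subset\mathbb R^2$ and the parameters
$$\theta_0=(1,0),\qquad\theta_\pm=(1,\pm\nu),\qquad1<\nu\le2.$$
The constant $c^\star(\theta_0)$ equals $2/\nu^2$ in the class of these three models, and $2$ in the full linear class.

**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. Let an algorithm, which may know $T$ but not $C$, satisfy $R_T\le\lambda C+\omega(T)$ under $\theta_+$ and $\theta_-$ for every budget and adversary, where $\omega(T)=T^{o(1)}$. Then its uncorrupted regret under $\theta_0$ satisfies*
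$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac2{\nu^2}\left(1+\frac{c_0}{1+\ln\big(1+\lambda/(\nu-1)\big)}\right).$$

Intuitively, all observations up to round $t$ may be forged. By round $e^\ell t$, the learner therefore needs about $\ell-\ln\lambda$ units of new evidence against both alternatives. Noise that helps to reject one alternative hinders rejecting the other, which costs about $\sqrt\ell$ additional units. This surcharge recurs in every such window. It exceeds the saving when $\ell$ is a large multiple of $\ln^2\lambda$.

**Corollary 6.2.**

1. *In the class $\{\theta_0,\theta_+,\theta_-\}$ with $\nu=2$, the guarantee $R_T\le(c^\star+\varepsilon)\ln T+\lambda C+o(\ln T)$ requires $\lambda\ge e^{\Omega(1/\varepsilon)}$ as $\varepsilon\to0$.*
2. *In the full linear class, there is no $\lambda$ for which an algorithm guarantees $R_T\le c^\star\ln T+\lambda C+o(\ln T)$ at all models with a unique optimal arm.*

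The first part matches Theorem 4.2. The second shows that the growth condition in Theorem 5.2 cannot be dropped.

## 7 Discussion and Open Problems

Exact instance optimality is compatible with every superlinear corruption penalty and, in general, with no linear one. Three questions remain.

First, Theorem 5.2 is asymptotic. Its remainder can be very large, and its list of certificates comes from a covering argument. Efficient versions with polynomial remainders would be useful. Second, our guarantees assume a unique optimal decision. Third, Corollary 6.2(2) concerns a coefficient $\lambda$ shared by all instances. Its proof shows that an instance-dependent coefficient must sometimes be exponential in the inverse gap. We do not know whether that suffices in every linear bandit.

## A Additional Related Works

For unstructured bandits, Gupta et al. (2019) and Zimmert and Seldin (2021) obtain additive corruption bounds. Dann et al. (2023) extend such guarantees to other settings, with leading terms governed by the minimum gap. Lykouris et al. (2021) initiated the study of corrupted episodic reinforcement learning. Castiglioni and Stradi (2026) extend the decoupling of corruption and time to contextual pricing.

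On linear instances that they call sharp, Zhao and Tan (2026) obtain corrupted regret $O(d\,c^*_{\rm ctr}\log T+J_\theta\sqrt C\log_+C)$ up to a remainder, for instance-dependent quantities $c^*_{\rm ctr}$ and $J_\theta$. Dependence sublinear in $C$ requires measuring regret on the corrupted rewards, which changes it by $O(C)$. The preprint arXiv:2612.50118 studies exact asymptotic optimality for unstructured Gaussian arms against an adversary who sees the chosen arm. That is a different corruption model from ours.

Several of our ingredients are classical. Estimating a model and then running an optimal experiment to verify it goes back to Chernoff (1959), and is central to Graves and Lai (1997) and Dong and Ma (2023). Random subsampling dilutes corruption in Lykouris et al. (2018). Truncated evidence counters resemble CUSUM (Page, 1954), which Banerjee and Veeravalli (2013) use to control the sampling frequency. Our smoothed minimum is a case of Nesterov (2005).

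For the lower bound, changes of measure over geometric windows appear in Auer and Chiang (2016) and Lee et al. (2021). The square-root cost of equally close alternatives is known in sequential testing (Dragalin et al., 2000).

## B Omitted Proofs of Section 3

**Proof of Lemma 3.2.** In the round $t$ in which $o_i$ is recorded, couple it maximally with a draw from $M(a_i)$. Each auxiliary draw has law $M(a_i)$ conditionally on the past, so together they have the product law. The $i$th pair differs with conditional probability at most $c_t$.

Both $c_t$ and the event that round $t$ belongs to audit $n$ are determined before the coin of round $t$. Hence the probability of any mismatch is at most
$$\mathbb E\Big[\sum_{t\text{ recorded in audit }n}c_t\,\Big|\,\mathcal F_n\Big]=q\,\mathbb E[C_n\mid\mathcal F_n].\qquad\square$$

**Proof of Lemma 3.3.** Consider $h^\circ\le h\le\log_2T$ with $2^h\ge8GC$. Suppose that every probe in $\mathcal L_h$ has empirical error less than $1/G$. Then $\kappa^\circ$ is admitted, and every admitted certificate has $M$ in its region. The phase is therefore good.

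A probe sample taken in round $t$ has conditional bias at most $2c_t$. The average bias over $2^{h-1}$ samples is thus at most $4C/2^h\le1/(2G)$. The centered samples are martingale differences with conditional range of length $2$. By the Azuma–Hoeffding inequality and a union bound over at most $G^2$ probes,
$$\mathbb P(\text{phase }h\text{ is bad})\le2G^2\exp\big(-2^h/(16G^2)\big).$$

For $s>0$, we have $\sum_h2^he^{-2^h/s}\le2\int_0^\infty e^{-z/s}\,dz=2s$. These phases therefore contribute at most $64G^4$ to $\mathbb EB$. The phases with $h<h^\circ$ or $2^h<8GC$ contain at most $2^{h^\circ}+16GC$ audits. $\square$

**Proof of Lemma 3.4.** For each certificate whose decision is suboptimal in $M$, fix an index $j$ given by soundness. If audit $n$ is wrong, let $W_n$ and $W_n'$ be the values of $e^{x_j}$ at its start and end. Otherwise set $W_n=W_n'=0$.

In a wrong audit, $W_n'\le1+W_ne^{Z_j}$ and $qW_n\le e^\beta$. Since $0\le e^{Z_j}\le e^\beta\le G$, Lemma 3.2 gives
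$$\mathbb E[W_n'\mid\mathcal F_n]\le1+\tfrac12W_n+G^2\,\mathbb E[C_n\mid\mathcal F_n].$$

Within a phase, $W_{n+1}=W_n'$. A new phase either keeps the decision and lowers all counters to their minimum, or resets them to zero. Consequently,
$$W_{n+1}\le W_n'+\mathbb 1\{\text{audit }n+1\text{ is wrong}\},$$
and $W_1=\mathbb 1\{\text{audit }1\text{ is wrong}\}$.

Let $S=\sum_{n\le T}\mathbb EW_n$, which is finite because the scores are bounded. Summing the inequalities gives $S\le S/2+2\,\mathbb EB+G^2C$. A wrong audit has conditional expected length $r/q\le GW_n$, so the expected total length is at most $GS\le4G\,\mathbb EB+2G^3C$. $\square$

**Proof of Lemma 3.5.** For the current certificate, define
$$F(x)=\min_{w}\Big\{\langle w,x\rangle+\frac\beta2\|w\|_2^2\Big\},$$
where $w$ ranges over probability vectors. Let $w(x)$ be the minimizer. We use three properties.

(a) $F$ is nondecreasing in each coordinate, $F(x+t\mathbf 1)=F(x)+t$, and $\min_jx_j\le F(x)\le\min_jx_j+\beta/2$. These follow from the definition.

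(b) $F(x+z)\ge F(x)+\langle w(x),z\rangle-\|z\|_2^2/(2\beta)$. Indeed, by strong convexity, the objective at $w$ is at least $F(x)+\frac\beta2\|w-w(x)\|_2^2$. Add $\langle w,z\rangle$ and complete the square.

(c) The cap in Algorithm 2 does not decrease $F$. Let $x$ be the capped version of $y$, let $w=w(x)$, and let $l$ minimize $y_l$. If $j\ne l$ and $w_j>0$, optimality gives $x_j+\beta w_j\le x_l+\beta w_l$. Hence $x_j<y_l+\beta$. Thus $x$ and $y$ agree on the support of $w$, and $F(y)\le F(x)$.

*Progress during audits.* Let $F_n$ and $F_n'$ be the values of $F$ at the start and end of audit $n$. By (a) and (c), $F_n'\ge F(x+Z)$, and $F(x+Z)$ lies in $[F_n-\beta,F_n+\beta]$. Applying (b) at $x+\mathbb E_MZ$, and then (a), gives
$$\mathbb E_MF(x+Z)\ge F_n+\mathrm{gain}_M.$$
For a good audit, efficiency and Lemma 3.2 now imply
$$\mathbb E[F_n'-F_n\mid\mathcal F_n]\ge\mathrm{cost}_M/\gamma-2b\,\mathbb E[C_n\mid\mathcal F_n].$$
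A bad audit loses at most $b$. The event $\{n\le N\}$ belongs to $\mathcal F_n$, and $N\le T$. If $X_{\rm good}$ is the part of $X$ due to good audits, we obtain
$$\mathbb E\sum_{n\le N}(F_n'-F_n)\ge X_{\rm good}/\gamma-2bC-b\,\mathbb EB.\tag{2}$$

*Losses between phases.* A phase change that keeps the decision loses at most $b/2$, by (a). There are at most $\log_2N$ such changes.

A reset at the start of phase $h$ loses at most $b2^h$, since only $2^h-1$ audits precede it. All good phases use the same decision, so a reset requires phase $h$ or $h-1$ to be bad. Resets therefore lose at most $3bB$ in total. Since $F_1\ge0$, telescoping gives
$$\sum_{n\le N}(F_n'-F_n)\le F_N'+\tfrac b2\log_2N+3bB.\tag{3}$$

*The final potential.* Let $u_t$ be the trust in force in round $t$, and let $s_t=e^{u_t}$. The value $s_t$ can increase only after a recorded round, which has probability $1/s_t$. It then grows by a factor of at most $G$. Hence $\mathbb Es_{t+1}\le\mathbb Es_t+G-1$, and $\mathbb Es_T\le GT$. Jensen's inequality gives $\mathbb Eu_T\le\ln T+b$. Since $F_N'\le u_T+3b/2$,
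$$\mathbb EF_N'\le\ln T+3b.\tag{4}$$

Every plan contains all decisions and has length at most $G$, so its cost lies between $D$ and $DG$. Therefore $X\le X_{\rm good}+DG\,\mathbb EB$ and
$$\tfrac12\mathbb E\log_2N\le\mathbb E\sqrt N\le\sqrt{X/D}.$$
Combining these bounds with (2)–(4) proves the lemma. $\square$

**Proof of Theorem 3.6.** We have
$$\gamma b\sqrt{X/D}\le\frac\varepsilon2X+\frac{\gamma^2b^2}{2\varepsilon D},\qquad(1-\varepsilon/2)^{-1}\le1+\varepsilon.$$
Since $X$ is finite, Lemma 3.5 yields
$$X\le(1+\varepsilon)\Big(\gamma\ln T+\gamma b(3+4\,\mathbb EB+2C)+DG\,\mathbb EB\Big)+\frac{\gamma^2b^2}{\varepsilon D}.$$
An unrecorded round incurs regret only during a wrong audit. By Lemma 3.4,
$$R_T\le X+D(4G\,\mathbb EB+2G^3C).$$
Substituting Lemma 3.3 and using $b\le G$ and $2\gamma\le D+\gamma^2/D$ gives the claim. $\square$

## C Omitted Proofs of Section 4

**Proof of Lemma 4.1.** Since $e^{Z_j}\le e^{-2}(1+e^{\ell_j})$ and $2e^{-2}<1/2$, the scores are sound.

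Let $\xi=\ell_j-\mathbb E_M\ell_j$. Then
$$Z_j\ge\min\{L+\xi,2L\}-2=L+\xi-(\xi-L)_+-2.$$
Because $(\xi-L)_+\le\xi^2/(4L)$, we get $\mathbb E_MZ_j\ge L-2-v/4$. Clipping is $1$-Lipschitz, so $\mathrm{Var}_M(Z_j)\le vL$. The variance term in the gain is thus at most $mv/4$. $\square$

**Proof of Theorem 4.2.** All implicit constants depend only on $\mathcal M$. Fix $M$ with unique optimal decision $\pi$, and write $\mathrm{Alt}(\pi)=\{M_1,\dots,M_m\}$.

Program (1) is a feasible finite linear program, so it has an optimal solution $\eta$. Choose a finite $\eta_\pi$ large enough that
$$\sum_{a\in\mathcal A}\eta_a\,\mathrm{KL}(M(a)\,\|\,M_j(a))\ge1$$
also holds for the indices with $M_j(\pi)\ne M(\pi)$.

Let the plan contain each decision $\lfloor L\eta_a\rfloor+1$ times, and let $\ell_j$ be its log-likelihood ratio of $M$ against $M_j$. Lemma 4.1 applies with $v=O(1)$, and gives $\mathrm{gain}_M\ge L-O(1)$. Also, $\mathrm{cost}_M\le Lc^\star(M)+KD$. For a suitable $L=O(1/\varepsilon)$, we therefore have
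$$\mathrm{cost}_M\le(c^\star(M)+\varepsilon)\,\mathrm{gain}_M.$$

For each $M'\ne M$, choose a decision $a$ and a set $E$ with $M(a)(E)>M'(a)(E)$. Use the probe $(a,\mathbb 1_E-M'(a)(E))$. The resulting region is $\{M\}$, and the probes do not depend on $\varepsilon$. We have obtained a certificate of rate $c^\star(M)+\varepsilon$ and size $e^{O(1/\varepsilon)}$.

List these certificates, and take a constant sequence $G_h=e^{O(1/\varepsilon)}$ large enough that $h^\circ=1$ works for every $M$. Theorem 3.6 gives
$$R_T\le(1+\varepsilon)(c^\star(M)+\varepsilon)\ln T+e^{O(1/\varepsilon)}(C+1).$$
Rescaling $\varepsilon$ by a constant completes the proof. $\square$

## D Omitted Proofs of Section 5

**Proof of Lemma 5.1.** Let $\pi$ be optimal in $M$, and let $\mathcal K$ be the closure of $\mathrm{Alt}(\pi)$. By slightly enlarging a feasible point, choose $\rho>0$ and strictly positive $(\eta_a)_{a\ne\pi}$ such that $\gamma':=\sum_{a\ne\pi}\eta_a\Delta_M(a)<\gamma$ and
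$$\sum_{a\ne\pi}\eta_a\,\mathrm{KL}(M(a)\,\|\,M'(a))\ge1+\rho\quad\text{for all }M'\in\mathcal K\text{ with }M'(\pi)=M(\pi).\tag{5}$$
For every large $L$, we construct a plan of cost at most $L\gamma'+O(1)$ and continuous statistics satisfying Lemma 4.1, with $m$ and $v$ independent of $L$.

*Compact classes.* On a Polish space, the Donsker–Varadhan formula states that
$$\mathrm{KL}(P\,\|\,Q)=\sup_g\{\mathbb E_Pg-\ln\mathbb E_Qe^g\},$$
where $g$ ranges over bounded continuous functions (Dupuis and Ellis, 1997, Lemma 1.4.3). By shifting $g$, this is also the supremum of $\mathbb E_Pz$ over bounded continuous $z$ with $\mathbb E_Qe^z<1$.

Fix $M'\in\mathcal K$. There is a finite $\eta_\pi>0$, depending on $M'$, for which $\sum_a\eta_a\mathrm{KL}(M(a)\|M'(a))>1$. If $M'(\pi)=M(\pi)$, this follows from (5). Otherwise the divergence at $\pi$ is positive. Hence there are bounded continuous functions $z_a$ with
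$$\sum_a\eta_a\mathbb E_{M(a)}z_a>1,\qquad\mathbb E_{M'(a)}e^{z_a}<1\quad\text{for all }a.$$

The inequalities on the right persist in a neighborhood of $M'$. Finitely many such neighborhoods cover $\mathcal K$. Denote their weights and functions by $\eta^j_a$ and $z^j_a$, for $j\le m$. The weight vectors differ only at $\pi$.

Let the plan contain each $a$ exactly $\max_j\lceil L\eta_a^j\rceil$ times. Its cost is at most $L\gamma'+O(1)$, because $\pi$ has zero gap. Let $\ell_j$ be the sum, over all $a$, of $z_a^j$ evaluated at the first $\lceil L\eta^j_a\rceil$ observations of $a$. By independence, $\mathbb E_{M'}e^{\ell_j}\le1$ throughout the $j$th neighborhood. Moreover, $\mathrm{Var}_M(\ell_j)=O(L)$, and $\mathbb E_M\ell_j\ge L$ for large $L$.

*The Gaussian linear class.* Let $\theta$ be the parameter of $M$, and define
$$Q_w(z)=\frac12\sum_{a\ne\pi}\eta_a\langle a,z\rangle^2+\frac w2\langle\pi,z\rangle^2.$$
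The parameter $\theta+z$ lies in $\mathcal K$ exactly when $\langle a-\pi,z\rangle\ge\Delta_M(a)$ for some $a\ne\pi$. We claim that, for some $w\ge1$, all such $z$ satisfy $Q_w(z)\ge1$.

Otherwise there is a counterexample $z_w$ for every integer $w\ge1$. These vectors are bounded, since $Q_1$ is positive definite. A limit point $z$ satisfies $\theta+z\in\mathcal K$, $\langle\pi,z\rangle=0$ and $Q_0(z)\le1$. This contradicts (5).

Set $\eta_\pi=w$, and let the plan contain each $a$ exactly $\lceil L\eta_a\rceil$ times. Let $V$ be its design matrix and $\hat\theta$ its least-squares estimate. For $a\ne\pi$, set
$$\sigma_a^2=\|\pi-a\|_{V^{-1}}^2,\qquad\ell_a=\frac{\sqrt{2L}}{\sigma_a}\langle\pi-a,\hat\theta\rangle-L.$$
The minimum of $\frac12\|z\|_V^2$ over $\langle a-\pi,z\rangle\ge\Delta_M(a)$ equals $\Delta_M(a)^2/(2\sigma_a^2)$, and it is at least $L$ by the claim. Thus $\mathbb E_M\ell_a\ge L$ and $\mathrm{Var}_M(\ell_a)=2L$. Under any $\theta'$ for which $a$ is better than $\pi$,
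$$\mathbb E_{\theta'}e^{\ell_a}=\exp\big(\sqrt{2L}\,\langle\pi-a,\theta'\rangle/\sigma_a\big)\le1.$$

*The region.* In both cases, Lemma 4.1 gives bounded continuous sound scores with $\mathrm{cost}_M<\gamma\,\mathrm{gain}_M$ for large $L$. Cost and gain are continuous in the model. This inequality and the unique optimality of $\pi$ therefore hold in a neighborhood of $M$.

That neighborhood contains a basic weak neighborhood, defined by finitely many strict inequalities on expectations of bounded continuous functions. Shifting and rescaling these functions gives the probes. $\square$

**Proof of Theorem 5.2.** For each rational $\gamma>0$, consider all certificates of rate $\gamma$ with open regions. Since $\mathcal M$ is second countable, countably many of these regions have the same union. List the corresponding certificates for all rational $\gamma$.

Let $\psi(s)=\inf_{C\ge s}\varphi(C)/C$, which is nondecreasing and tends to infinity. Let $G_0$ be the size of the first certificate, and for $h\ge1$ set
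$$G_h=\max\Big\{G_0,\ \min\{h^{1/4},\psi(\sqrt h)\}^{1/6}\Big\}.$$

Fix $M$, a rational $\gamma>\bar c(M)$ and $\varepsilon\in(0,1]$. By Lemma 5.1, the region of some listed certificate of rate $\gamma$ contains $M$. Since $G_h\to\infty$, a finite $h^\circ$ exists. With $h=\lfloor\log_2T\rfloor$, Theorem 3.6 gives
$$R_T\le(1+\varepsilon)\gamma\ln T+AG_h^5(C+1),$$
where $A$ is independent of $T$, $C$ and the adversary.

For large $T$, we have $AG_h^5\le G_h^6=\min\{h^{1/4},\psi(\sqrt h)\}$. If $C\ge\sqrt h$, then $AG_h^5C\le\varphi(C)$. If $C<\sqrt h$, then $AG_h^5C\le h^{3/4}$. In either case,
$$R_T\le(1+\varepsilon)\gamma\ln T+\varphi(C)+2h^{3/4}.$$
The algorithm depends on neither $\varepsilon$ nor $\gamma$. Letting $\varepsilon\downarrow0$ and $\gamma\downarrow\bar c(M)$ shows that
$$\limsup_{T\to\infty}\ \sup_{C,\ \text{adversary}}\frac{R_T-\varphi(C)}{\ln T}\le\bar c(M).\qquad\square$$

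**Proof of Lemma 5.3.** Let $\eta$ satisfy (1), and let $M'$ lie in the closure of $\mathrm{Alt}(\pi)$ with $M'(\pi)=M(\pi)$. We show that the constraint also holds at $M'$. In a finite class, $\mathrm{Alt}(\pi)$ is closed and there is nothing to prove.

*Linear bandits.* Let $\theta+z$ be the parameter of $M'$. Then $\langle\pi,z\rangle=0$, and $\langle a-\pi,z\rangle\ge\Delta_M(a)>0$ for some $a$. For each $t>0$, the parameter $\theta+(1+t)z$ appears in (1). Letting $t\downarrow0$ gives $\frac12\sum_{a\ne\pi}\eta_a\langle a,z\rangle^2\ge1$, as required.

For rewards in $[-1,1]$, linearity of the means is a closed condition on a compact set of models. Pinsker's inequality gives $\mathrm{KL}(M(a)\|M'(a))\ge\langle a,z\rangle^2/2$. By the previous paragraph, every allocation feasible for the Gaussian program is then feasible for the program defining $\bar c$.

*MDPs.* The transition and reward kernels form a compact set. Trajectory laws depend continuously on them, so the class is compact.

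Uniqueness of $\pi$ implies that it reaches every state of every layer with positive probability. Hence $M$ and $M'$ have the same kernels at the actions of $\pi$, and the same value function $V$ for $\pi$.

Some policy $\pi'\ne\pi$ is at least as good as $\pi$ in $M'$. At the first layer where the two policies differ, $\pi'$ deviates with positive probability. The difference of their values is the expected sum of the advantages along $\pi'$. There is therefore a triple $(k,s,a)$ with $a\ne\pi_k(s)$ whose $Q^\pi$-value in $M'$ is at least $V_k(s)$.

Form $M''$ by mixing the kernel at this triple, with weight $t\in(0,1)$, with the outcome that gives reward $1$ and a next state maximizing $V_{k+1}$. Since the mean rewards of $M$ are below $1$,
$$V_k(s)<1+\max_{s'}V_{k+1}(s').$$
The triple now has strictly positive advantage. Thus $M''\in\mathrm{Alt}(\pi)$, while $M''(\pi)=M(\pi)$.

A trajectory uses the triple at most once. For every policy $\tilde\pi$, it follows that $M''(\tilde\pi)\ge(1-t)M'(\tilde\pi)$ as measures, and so
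$$\mathrm{KL}(M(\tilde\pi)\,\|\,M''(\tilde\pi))\le\mathrm{KL}(M(\tilde\pi)\,\|\,M'(\tilde\pi))-\ln(1-t).$$
Apply (1) to $M''$ and let $t\downarrow0$. $\square$

## E Omitted Proofs of Section 6

**Proof of Theorem 6.1.** Let $P$ be the uncorrupted law under $\theta_0$. We may assume that the lower limit is finite, and we work along a subsequence attaining it.

Put $y=1+\lambda/(\nu-1)$. For a large absolute constant $A$, choose an integer $\Lambda\ge4$ such that $\ell=\ln\Lambda$ satisfies
$$A(1+\ln y)\le\sqrt\ell\le2A(1+\ln y).$$
Set $x=\ell-\ln(4y\ell^2)$. For large $A$, we have $x\ge\ell-\sqrt\ell/8\ge10$.

*Evidence needed in one window.* Fix $\alpha\in(0,1)$ and an integer $t\ge T^\alpha$ with $\Lambda t\le T$. Let $N$ count the pulls of $\pm e_2$ in the window $(t,\Lambda t]$. Under $P$, the expected regret in this window is $\mathbb E_PN$.

Multiply each observation of $\pm e_2$ after round $t$ by the sign of its arm. Under $P$, we may regard these values as read from an infinite sequence of independent standard Gaussians, with partial sums $S_n$.

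Let $Q_\pm$ be the law when the true parameter is $\theta_\pm$ and the adversary presents $\theta_0$ for the first $t$ rounds. This uses budget at most $t$. On the first $\Lambda t$ rounds,
$$\frac{dQ_\pm}{dP}=\exp(\pm\nu S_N-\nu^2N/2).$$

On the event $E=\{N\le\Lambda t/4\}$, arm $e_1$ is played at least $\Lambda t/2$ times. For large $T$, the assumed guarantee gives
$$(\nu-1)\frac{\Lambda t}2\,Q_\pm(E)\le\lambda t+\omega(T)\le(\nu-1)yt.$$
Define $J_n=\nu^2n/2-\nu|S_n|$. Then
$$\mathbb E_P[\mathbb 1_Ee^{-J_N}]\le Q_+(E)+Q_-(E)\le4y/\Lambda,$$
so $P(E\cap\{J_N<x\})\le\ell^{-2}$. Markov's inequality also gives $P(E^c)=O(T^{-\alpha}\ln T)$.

Let $\tau=\inf\{n:J_n\ge x\}$. For large $T$, uniformly over the windows, we conclude that
$$P(N<\tau)\le2\ell^{-2}.\tag{6}$$

*Cost of that evidence.* For $n\ge4x$,
$$P(\tau>n)\le P(|S_n|>\nu n/4)\le2e^{-n/32}.$$
Hence $\mathbb E_P\tau^2=O(\ell^2)$. By (6) and the Cauchy–Schwarz inequality, $\mathbb E_PN\ge\mathbb E_P\tau-O(1)$, where the constants are absolute.

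Let $n_0=\lfloor2x/\nu^2\rfloor$. We always have $\tau\ge n_0$, and $\tau$ is integrable. Optional stopping and Jensen's inequality give
$$\nu\,\mathbb E_P|S_\tau|\ge\nu\,\mathbb E_P|S_{n_0}|\ge0.79\sqrt{2x-4}\ge0.9\sqrt x.$$
Since $J_\tau\ge x$, for sufficiently large $A$ we obtain
$$\frac{\nu^2}2\,\mathbb E_PN\ge x+0.9\sqrt x-O(1)\ge\ell+\frac{\sqrt\ell}2.$$

*Summing the windows.* Starting from $t=\lceil T^\alpha\rceil$, there are $(1-\alpha)\ln T/\ell-O(1)$ disjoint windows. Therefore
$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge(1-\alpha)\frac2{\nu^2}\Big(1+\frac1{2\sqrt\ell}\Big).$$
Letting $\alpha\downarrow0$ proves the theorem with $c_0=1/(4A)$. $\square$

**Proof of Corollary 6.2.** In the first part, $c^\star(\theta_0)=1/2$. Theorem 6.1 gives $1+\ln(1+\lambda)\ge c_0/(2\varepsilon)$, which is the claim.

In the second part, $c^\star(\theta_0)=2$. Apply Theorem 6.1 with $\nu=1+\delta$, where $0<\delta\le1$ is the minimum gap of $\theta_\pm$. Since $\nu^2-1\le3\delta$, we get
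$$1+\ln(1+\lambda/\delta)\ge\frac{c_0}{3\delta},\qquad\text{that is,}\qquad\lambda\ge\delta\big(e^{c_0/(3\delta)-1}-1\big).$$
The right-hand side diverges as $\delta\downarrow0$, so no finite $\lambda$ works for all instances. $\square$
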